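# Off-Policy Evaluation with One Reward Model: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression methods for off-policy evaluation fit the reward model to the target policy. We determine how much this can gain over fitting one model for all targets. Consider a symmetric convex reward class with $d$ features, a log of $n$ samples with Gaussian noise, and $N$ target policies. We compare the best single reward model with the minimax estimator built separately for each policy. The worst-case ratio of their root mean squared errors is

$$\min\{d^{1/3},\ n^{1/3},\ \sqrt{\log 2N}\},$$

up to a power of the logarithm of this quantity. The cube-root upper bound comes from a new robust regression that uses neither the target nor the logging policy. It holds for all seminorm losses at once. Constrained least squares and all linear fitting methods lose $\sqrt d$ in the worst case. The lower bound holds with three actions and uniform logging. It applies to every estimator that is affine in the target policy, including the usual importance weighted and doubly robust estimators.

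## 1 Introduction

A contextual bandit system records the contexts it saw, the actions it took and the rewards it received. Off-policy evaluation (OPE) uses this log to estimate the value of another policy. The direct method fits a reward model to the log and averages it under the target policy. One fit then serves every target.

Liu, Liu, Anandkumar and Yue (2019) argued that the fit should depend on the target. They treat OPE as covariate shift, train the reward model by robust regression under moment constraints, and insert it into doubly robust estimators. They ask whether this shift-aware direct method always beats the ordinary one, and they answer with experiments. Their bounds, and those of Guo et al. (2024), treat one target at a time. These bounds leave open whether knowing the target is necessary, or whether a better target-free regression would do as well.

The answer depends on the reward class. For a kernel ball, one ridge regression is optimal up to constants (Mou et al., 2023). In other models, a single estimator cannot serve very large families of functionals (Bickel and Ritov, 2003). For a general convex class, an elementary argument shows that constrained least squares loses at most a factor of order $\sqrt d$. We know of no better general bound.

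This paper finds the worst-case loss over all symmetric convex classes. Our contributions are:

- We construct one reward model whose error is within a factor $O((k\log 2k)^{1/3})$ of minimax for every target policy, where $k\le\min\{d,n\}$. The guarantee holds simultaneously for every seminorm loss.
- We prove that the exponent $1/3$ is optimal, even for reward models outside the class. Target-aware estimation can therefore reduce mean squared error by a factor of about $d^{2/3}$, and by no more.
- We obtain the joint dependence on dimension, sample size and number of target policies.
- We show that methods that stay inside the class, or are affine in the rewards, lose $\sqrt d$ in the worst case.

## 2 Preliminaries

### 2.1 Off-Policy Evaluation for Contextual Bandits

Contexts $x$ and actions $a$ range over finite sets of any size. The context distribution $P$ is known and has full support. The mean reward is

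$$r_\theta(x,a)=\mu_0(x,a)+\langle\theta,f(x,a)\rangle,\qquad\theta\in K.$$

Here $\mu_0$ is a known base model, $f(x,a)\in\mathbb R^d$ is a known representation, and $K=-K$ is a known compact convex set with nonempty interior. A policy $\pi$ has value

$$V^\pi=\sum_{x,a}P(x)\pi(a|x)r_\theta(x,a).$$

The log consists of $n$ triples $(x_i,a_i,r_i)$, where $r_i$ is $r_\theta(x_i,a_i)$ plus independent $N(0,\sigma^2)$ noise and $\sigma$ is known. Unless stated otherwise, risks are conditional on the logged pairs $(x_i,a_i)$. The logging policy therefore need not be known. Estimators may be randomized.

The benchmark for $\pi$ is the best error available to an estimator designed for that policy alone:

$$\mathcal R(\pi)=\inf_{\hat V}\sup_{\theta\in K}\big(\mathbb E_\theta(\hat V-V^\pi)^2\big)^{1/2}.$$

More generally, for a seminorm $\mathcal L$ on reward functions, let

$$\mathcal R(\mathcal L)=\inf_{\check r}\sup_{\theta\in K}\big(\mathbb E_\theta\,\mathcal L(\check r-r_\theta)^2\big)^{1/2}.$$

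The choice $\mathcal L(h)=|\sum_{x,a}P(x)\pi(a|x)h(x,a)|$ gives $\mathcal R(\pi)$. Other choices give the prediction error under a shifted covariate distribution, or the largest evaluation error over a policy class.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_K$ for the norm with unit ball $K$, and $h_K(v)=\max_{u\in K}\langle v,u\rangle$. The letters $c,C$ denote positive universal constants, and logarithms are natural.

### 2.2 Direct Methods (DM)

A direct method outputs an arbitrary function $\hat r$ and reports

$$\hat V^\pi=\sum_{x,a}P(x)\pi(a|x)\hat r(x,a).\tag{1}$$

It has **price at most $\rho$** on a set $\Pi$ of policies if

$$\big(\mathbb E_\theta(\hat V^\pi-V^\pi)^2\big)^{1/2}\le\rho\,\mathcal R(\pi)\qquad\text{for all }\pi\in\Pi,\ \theta\in K.$$

The method may know $\Pi$, but it must use the same $\hat r$ for all its members.

### 2.3 Inverse Propensity Scoring (IPS) and Doubly Robust Methods (DR)

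Any estimator that is affine in $\pi$ can be written in the form (1), by reading off $\hat r$ from the coefficients of $\pi(a|x)$. This includes IPS. It also includes DR (Dudík et al., 2011), whenever its reward and logging models are fitted without the target. Our main lower bound covers all of these. It does not cover SWITCH (Wang et al., 2017) or the triply robust estimator of Liu et al., which are nonlinear in $\pi$.

## 3 Robust Regression for Many Targets

### 3.1 Off-Policy Evaluation as a Gaussian Linear Model

Let $A$ be the matrix with rows $f(x_i,a_i)/\sigma$. Let $\mathcal E$ be its range and $k=\dim\mathcal E\le\min\{d,n\}$. We assume $k\ge1$, since the base model is minimax for every $\mathcal L$ when $k=0$.

Project the vector with entries $(r_i-\mu_0(x_i,a_i))/\sigma$ onto $\mathcal E$. This gives the sufficient statistic

$$Y=A\theta+g,$$

where $g$ is standard Gaussian in $\mathcal E$. Put $Z=AK$. For $y\in\mathcal E$, let $\operatorname{lift}(y)$ be a solution of $Au=y$ with the smallest $\|u\|_K$. Then $\|\operatorname{lift}(y)\|_K=\|y\|_Z$. Ties in all minimizations are broken by least Euclidean norm.

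### 3.2 Robust Regression

Following Chen et al. (2016) and Liu et al. (2019), we ask the reward model to match moments of the logged rewards. For a symmetric set $\Phi\subset\mathcal E$ of moment vectors, we take the model that needs the least slack:

$$\tilde\theta\in\arg\min_{\theta\in K}\ \max_{\varphi\in\Phi}\ \langle\varphi,Y-A\theta\rangle.\tag{2}$$

We do not use their log-loss objective. The guarantees come from the choice of $\Phi$.

**A shortlist of targets.** Let $f_\pi=\sum_{x,a}P(x)\pi(a|x)f(x,a)$. Let $w_\pi$ minimize $|w|+h_K(f_\pi-A^\top w)$ over $\mathcal E$. For a finite set $\Pi$, let $\Phi$ consist of $0$ and the vectors $\pm w_\pi/|w_\pi|$ with $\pi\in\Pi$ and $w_\pi\ne0$. This is an instance of the polyhedral estimate of Juditsky and Nemirovski (2020).

**All targets.** To serve all policies, we split the observation space into two parts.

**Lemma 1.** *There is a universal constant $C_0\ge2$ such that, with $s=(C_0k\log 2k)^{1/3}$, some orthogonal projection $Q$ on $\mathcal E$ satisfies*

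$$\mathbb E\|Qg\|_Z^2\le s^2,\qquad\mathbb E\,h_Z(Q^\perp g)^2\le s^4,\qquad\text{where }Q^\perp=I-Q.$$

On the range of $Q$, we can fit the noise exactly after enlarging the class by a factor of about $s$. On the range of $Q^\perp$, the class is small enough that fitting within it leaves an error of about $s$. Algorithm 1 does both.

> **Algorithm 1: Robust regression for all targets**
>
> 1. Take $Q$ from Lemma 1 and set $\nu(e)=\|Qe\|_Z+s^{-1}h_Z(Q^\perp e)$.
> 2. Find $\tilde\theta\in\arg\min_{\theta\in K}\nu(Y-A\theta)$.
> 3. Set $\hat\theta=\tilde\theta+\operatorname{lift}\big(Q(Y-A\tilde\theta)\big)$.
> 4. Output $\hat r=r_{\hat\theta}$.

Step 2 is (2) with $\Phi=QZ^\circ+s^{-1}Q^\perp Z$, where $Z^\circ$ is the polar of $Z$ in $\mathcal E$. Steps 2 and 3 are convex programs. The output may lie outside the class.

### 3.3 Bias and Variance Analysis

**Theorem 1.** *For every seminorm $\mathcal L$ and every $\theta\in K$, the output of Algorithm 1 satisfies*

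$$\big(\mathbb E_\theta\,\mathcal L(\hat r-r_\theta)^2\big)^{1/2}\le C\,(k\log 2k)^{1/3}\,\mathcal R(\mathcal L).$$

*In particular, its price on the set of all policies is at most $C(k\log 2k)^{1/3}$.*

The proof starts from the identity

$$A(\hat\theta-\theta)=Qg+Q^\perp A(\tilde\theta-\theta).\tag{3}$$

The first term is centered noise. The second contains the bias, and its squared length is controlled by $h_Z(Q^\perp g)$ together with the other term of $\nu(g)$. Convex geometry lets us trade the sizes of $\|Qg\|_Z$ and $h_Z(Q^\perp g)$ against each other, with product about $k$. Setting them to $s$ and $s^2$ gives the cube root.

For a shortlist, the standard analysis of polyhedral estimates gives the following.

**Proposition 1.** *For a set of $N$ policies, the shortlist version of (2) has price at most $12\sqrt{\log 2N}$.*

The case $N=1$ shows that a target-aware direct method attains $\mathcal R(\pi)$ up to a constant. The price thus measures the gain from refitting for each target.

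### 3.4 Minimax Analysis

Call a log *$q$-balanced* if every context-action pair occurs between $q/4$ and $q$ times.

**Theorem 2.** *Let $t,q\ge1$ be integers and $m=2^t$. There is a problem with $m^3$ equally likely contexts, three actions, $d=2m^3$, and a set $\Pi$ of at most $2\cdot4^{m^2}$ policies, with the following property. On every $q$-balanced log, every direct method has price at least*

$$\frac{m}{50\,t^{5/4}}.$$

*If $q\ge16\log(12m^3)$, the same bound holds when all risks, including $\mathcal R(\pi)$, are averaged over $n=3qm^3/2$ i.i.d. samples from the known uniform logging policy.*

In this problem the reward has two components. The log measures their sum well and each component poorly. Some target policies require a nearly unbiased fit of the sum. Others require that the signal be credited to the correct component.

The two components are supported on strategies of opposing players in a repeated game. Opposing strategies share exactly one play, so crediting the wrong component is costly. Yet the two families have the same covariance, and higher-order statistics are too weak to separate them.

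Let $\rho^*(n,d,N)$ be the supremum of the best achievable price over all problems with at most $n$ logged samples, $d$ features and $N$ target policies.

**Theorem 3 (cube-root law).** *Let $\Lambda=\min\{n^{1/3},d^{1/3},\sqrt{\log 2N}\}$, where $N=\infty$ is allowed. Then*

$$\frac{c\,\Lambda}{\log^{5/4}(2+\Lambda)}\ \le\ \rho^*(n,d,N)\ \le\ C\,\Lambda\log^{1/3}(2+\Lambda).$$

In mean squared error, and up to logarithmic factors, sharing one model costs $\log N$ until $\log N$ reaches $\min\{d,n\}^{2/3}$. Further policies add nothing to the worst-case cost.

Standard regression methods do not reach this rate.

**Proposition 2.** *Constrained least squares always has price at most $3\sqrt{k+4}$. For arbitrarily large $d$:*

*(a) There is a problem on which every method with output in $\{r_\theta:\theta\in K\}$ has price at least $0.3\sqrt d$.*

*(b) There is a problem on which every method whose output is an affine function of the rewards has price at least $\sqrt d/9$.*

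Part (b) covers ridge regression with any kernel and penalty chosen without looking at the rewards. An optimal shared model must be nonlinear in the rewards and must be allowed to leave the class.

## 4 Related Work

**Robust Regression and Covariate Shift:** Chen et al. (2016) introduced robust regression under covariate shift. Liu et al. (2019) and Guo et al. (2024) applied it to OPE. Farajtabar et al. (2018) also fit the reward model to the target, in order to reduce the variance of DR. In the other direction, Ge et al. (2024) show that maximum likelihood needs no target information in well-specified parametric models with enough data. Mou et al. (2023) prove instance optimality of kernel regression for OPE.

**Minimax Off-Policy Evaluation:** For one target, the benchmark $\mathcal R(\pi)$ is described by the modulus of continuity of Donoho (1994). Kallus (2018), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021) develop the corresponding target-specific weights. Gu et al. (2026) extend balancing to black-box classes. Ma et al. (2022) use a competitive ratio to measure the cost of an unknown logging policy. Our price is the analogous ratio for an unspecified target.

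**Plug-in Estimation:** Bickel and Ritov (2003) is the closest earlier work that we know. They show that a rate-optimal estimator cannot be efficient for all bounded functionals, although it can be for smaller families. Derumigny and Schmidt-Hieber (2023) prove related lower bounds on the bias-variance trade-off. Neither gives a worst-case rate over classes. With bounded adversarial noise, any model consistent with the data is within a factor of two for every loss (Micchelli and Rivlin, 1977). The price studied here arises because the noise is random.

**Proof Techniques:** Lemma 1 follows from the $\ell$-position theorem of Figiel and Tomczak-Jaegermann (1979) and Pisier (1989). Step 3 of Algorithm 1 resembles residual debiasing (Zhang and Zhang, 2014). The single intersection of opposing strategies is the familiar minterm-maxterm property of read-once formulas (Karchmer et al., 1993). We control likelihood ratios through the overlap of two random supports, as in Addario-Berry et al. (2010). Obtaining priors by duality from polynomial inequalities goes back at least to Lepski et al. (1999).

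## 5 Conclusion and Future Work

Fitting the reward model to the target policy can give a polynomial gain, even with a correct model and uniform logging. Over symmetric convex classes, the largest possible gain in root mean squared error is $d^{1/3}$, up to logarithms.

A polylogarithmic gap remains between our bounds. The upper bound assumes Gaussian noise and compares risks conditional on the log, and we have not analyzed the cost of computing $Q$. The hard class is built for the proof, and particular classes can have a much smaller price. Nonconvex classes, including learned representations, remain open.

## Appendix A: Proof of Lemma 1, Theorem 1 and Proposition 1

We use two published facts.

**Fact 1** (Pisier, 1989, Theorems 2.5 and 3.11). For every symmetric convex body $Z$ in a $k$-dimensional Euclidean space, there is an invertible linear map $U$ with

$$\big(\mathbb E\|Ug\|_Z^2\big)^{1/2}\big(\mathbb E\,h_Z(U^{-\top}g)^2\big)^{1/2}\le C_0k\log 2k.$$

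**Fact 2** (Ledoux and Talagrand, 1991, Section 3.1). If $G$ is a centered Gaussian vector and a seminorm satisfies $\Pr(\|G\|\le M)\ge3/4$, then $\mathbb E\|G\|^2\le CM^2$.

**Proof of Lemma 1.** By polar decomposition and rotation invariance of $g$, we may take $U$ symmetric and positive definite. Rescale it so that $\mathbb E\|Ug\|_Z^2=s^2$. Fact 1 then gives $\mathbb E\,h_Z(U^{-1}g)^2\le s^4$.

Let $Q$ project onto the eigenspaces of $U$ with eigenvalue at least $1$. Then $Q\preceq U^2$ and $Q^\perp\preceq U^{-2}$. So $Ug$ is distributed as $Qg$ plus an independent centered Gaussian vector, and Jensen's inequality gives $\mathbb E\|Qg\|_Z^2\le s^2$. The same argument applies to $U^{-1}g$ and $Q^\perp g$. ∎

Fix a seminorm $\mathcal L$. Write $R=\mathcal R(\mathcal L)$, and abbreviate $\mathcal L(\langle u,f\rangle)$ to $\mathcal L(u)$.

**Lemma 2.** *For every $u\in\mathbb R^d$, we have $\mathcal L(u)\le3R\max\{\|u\|_K,|Au|\}$.*

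*Proof.* By homogeneity, assume $u\in K$ and $|Au|\le1$. The densities $p_0,p_u$ of the data under $0$ and $u$ satisfy

$$\int\min(p_0,p_u)\ge\Pr(|N(0,1)|>1/2)>0.6.$$

For any output $\check r$, the triangle inequality gives $\mathcal L(\check r-r_0)^2+\mathcal L(\check r-r_u)^2\ge\mathcal L(u)^2/2$. Integrating against $\min(p_0,p_u)$ yields $2R^2\ge0.3\,\mathcal L(u)^2$. ∎

**Proof of Theorem 1.** If $R=0$, Lemma 2 shows that the loss is zero. Assume $R>0$, and note that $s\ge1$.

*Step 1: errors that do not depend on the loss.* Lemma 1 gives $\mathbb E\,\nu(g)^2\le4s^2$. Put $\Delta=A(\tilde\theta-\theta)\in2Z$ and $e=\hat\theta-\theta$. The true $\theta$ is feasible in Step 2 of the algorithm, so

$$\nu(Y-A\tilde\theta)\le\nu(g),\qquad\nu(\Delta)\le2\nu(g).$$

It follows that

$$|Q^\perp\Delta|^2=\langle Q^\perp\Delta,\Delta\rangle\le2h_Z(Q^\perp\Delta)\le4s\,\nu(g),$$

$$\|e\|_K\le2+\|Q(Y-A\tilde\theta)\|_Z\le2+\nu(g).$$

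Therefore

$$\mathbb E|Q^\perp\Delta|^2\le8s^2,\qquad\mathbb E\|e\|_K^2\le16s^2.\tag{4}$$

Also $Ae=\Delta+Q(g-\Delta)=Qg+Q^\perp\Delta$, which is (3).

*Step 2: the fitted noise is cheap in every loss.* Define a norm on $\mathcal E$ by

$$\mathcal L_*(y)=\min\{\mathcal L(u)+3R\|u\|_K:\ Au=y\}.$$

We claim that

$$\mathbb E\,\mathcal L_*(Qg)^2\le Cs^2R^2.\tag{5}$$

Let $\alpha=1/(4s)$. In an auxiliary experiment, draw $y\sim N(0,\alpha^2Q)$ and observe $Y'=y+g'$, with $g'$ independent and standard Gaussian in $\mathcal E$. Let $y'$ be a conditionally independent copy of $y$ given $Y'$. Then $(y',Y')$ has the same law as $(y,Y')$, and

$$y-y'\sim N(0,\beta^2Q),\qquad\beta^2=\frac{2\alpha^2}{1+\alpha^2}\ge\alpha^2.$$

Take an estimator $\check r$ with worst-case mean squared loss at most $4R^2$, and apply it to $Y'$. By Lemma 1 and Markov's inequality, $\Pr(y\notin Z)\le1/16$. Given $y\in Z$, the observation $Y'$ has the law of the data under $\operatorname{lift}(y)\in K$. Hence

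$$\Pr\big(y\in Z,\ \mathcal L(\check r-r_{\operatorname{lift}(y)})>8R\big)\le1/16.$$

Both bounds also hold for $y'$. So, with probability at least $3/4$, the vector $u=\operatorname{lift}(y)-\operatorname{lift}(y')$ has $\mathcal L(u)\le16R$ and $\|u\|_K\le2$. On this event $\mathcal L_*(y-y')\le22R$. Thus $\Pr(\mathcal L_*(Qg)\le88sR)\ge3/4$, and Fact 2 gives (5).

*Step 3: conclusion.* Let $u$ attain the minimum in $\mathcal L_*(Qg)$. By (3), $A(e-u)=Q^\perp\Delta$. Applying Lemma 2 to $e-u$ gives

$$\begin{aligned}\mathcal L(e)&\le\mathcal L(u)+3R\big(\|u\|_K+\|e\|_K+|Q^\perp\Delta|\big)\\&=\mathcal L_*(Qg)+3R\big(\|e\|_K+|Q^\perp\Delta|\big).\end{aligned}$$

Now use (4) and (5). ∎

**Proof of Proposition 1.** By the minimax theorem and Lemma 2,

$$|w_\pi|+h_K(f_\pi-A^\top w_\pi)=\max\{\langle f_\pi,u\rangle:u\in K,\ |Au|\le1\}\le3\mathcal R(\pi).$$

Let $M=\max_{\varphi\in\Phi}\langle\varphi,g\rangle$. Since $\mathbb Ee^{M^2/4}\le\sqrt2N$, Jensen's inequality gives $\mathbb EM^2\le4\log 2N$. The true $\theta$ is feasible in (2), so $|\langle w_\pi,A(\tilde\theta-\theta)\rangle|\le2M|w_\pi|$. Hence

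$$|\langle f_\pi,\tilde\theta-\theta\rangle|\le2M|w_\pi|+2h_K(f_\pi-A^\top w_\pi).$$

The right side has $L_2$ norm at most $4\sqrt{\log 2N}\cdot3\mathcal R(\pi)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Strategies in a repeated game

Two players each announce one bit, simultaneously, in each of $t$ rounds. The set of plays is $\mathcal C=\{0,1\}^t\times\{0,1\}^t$, which has $m^2$ elements. A *strategy* $\phi$ assigns a bit to every binary string of length less than $t$. It gives a player's next move as a function of the opponent's past moves.

The plays consistent with $\phi$, when it is used by player 1 or by player 2, are

$$G^1_\phi=\{(u,v):u_l=\phi(v_{<l})\text{ for all }l\},\qquad G^2_\phi=\{(u,v):v_l=\phi(u_{<l})\text{ for all }l\}.$$

Each set has $m$ elements. Let $\mathcal B_j$ be the set of vectors in $\{0,\pm1\}^{\mathcal C}$ whose support is some $G^j_\phi$. We write $z\sim\mathcal B_j$ for the vector obtained from a uniform strategy and independent uniform signs.

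**Lemma 3.**

*(i) For all strategies $\phi,\psi$, we have $|G^1_\phi\cap G^2_\psi|=1$.*

*(ii) If $z\sim\mathcal B_j$, then $\mathbb Ezz^\top=I/m$.*

*(iii) If $z,z'\sim\mathcal B_j$ are independent and $0<\lambda\le t^{-1/2}$, then $\mathbb Ee^{\lambda\langle z,z'\rangle}\le3$.*

*Proof.* (i) The two strategies determine the play, round by round.

(ii) A given play belongs to $G^j_\phi$ exactly when $t$ distinct bits of $\phi$ take prescribed values. This has probability $1/m$. The independent signs make the off-diagonal expectations vanish.

(iii) Let $\phi,\phi'$ be the strategies behind $z,z'$, and put $J_t=|G^j_\phi\cap G^j_{\phi'}|$. Averaging over signs gives $\mathbb Ee^{\lambda\langle z,z'\rangle}=\mathbb E(\cosh\lambda)^{J_t}$.

The variable $J_t$ counts the strings of length $t$ on all of whose proper prefixes $\phi$ and $\phi'$ agree. If the strategies disagree on the empty string, then $J_t=0$. Otherwise $J_t$ is a sum of two independent copies of $J_{t-1}$, where $J_0=1$. This is a critical branching process.

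Put $\epsilon_l=\mathbb E(\cosh\lambda)^{J_l}-1$. The recursion gives $\epsilon_{l+1}=\epsilon_l+\epsilon_l^2/2$, and so $1/\epsilon_{l+1}\ge1/\epsilon_l-1/2$. Since $\epsilon_0\le\lambda^2\le1/t$, we obtain $\epsilon_t\le2/t\le2$. ∎

The next lemma supplies random amplitudes that isolate the linear term of a power series.

**Lemma 4.** *There is a random pair $(\tau,\xi)\in[-1,1]\times\{\pm1\}$ such that $\gamma:=\mathbb E[\xi\tau]$ lies in $[1/t,1]$, and $\mathbb E[\xi\tau^l]=0$ for all $0\le l\le t$ with $l\ne1$.*

*Proof.* Bernstein's inequality gives $|p'(0)|\le t\max_{[-1,1]}|p|$ for real polynomials $p$ of degree at most $t$. By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[-1,1]$ with total variation $\|\mu\|\le t$ satisfies $\int p\,d\mu=p'(0)$ for all such $p$. Taking $p(x)=x$ shows that $\|\mu\|\ge1$. Draw $\tau$ from $|\mu|/\|\mu\|$ and let $\xi=(d\mu/d|\mu|)(\tau)$. Then $\gamma=1/\|\mu\|$. ∎

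### B.2 The problem

The contexts are $\{1,\dots,m\}\times\mathcal C$, viewed as $m$ blocks. Set

$$\delta=\tfrac14t^{-1/4},\qquad\eta=m^{-1/2},\qquad\kappa=\sigma/\sqrt q,\qquad\varepsilon=\kappa/m^3.$$

The parameter is a pair $(\theta^1,\theta^2)$ of functions on the contexts. Write $\theta^i_b\in\mathbb R^{\mathcal C}$ for the restriction to block $b$. Let

$$K=\{\theta:\ \theta^i_b\in\delta\operatorname{conv}\mathcal B_i\text{ for all }i,b\}.$$

This set is symmetric, convex and compact. It has nonempty interior by Lemma 3(ii). The mean rewards are

$$r_\theta(x,1)=\kappa\eta\,\theta^1(x),\quad r_\theta(x,2)=\kappa\eta\,\theta^2(x),\quad r_\theta(x,3)=-\kappa\big(\theta^1(x)+\theta^2(x)\big).$$

The policy $\pi_0$ with action probabilities proportional to $(1,1,\eta)$ has mean reward zero in every context. Let $\pi_{T,a}$ play $a$ on the set $T$ of contexts and follow $\pi_0$ elsewhere. The set $\Pi$ has two kinds of members.

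*Local policies* are the $\pi_{T,i}$ with $i\in\{1,2\}$ and $T\subseteq\{b\}\times G^{3-i}_\phi$ for some $b$ and $\phi$. The value is $\varepsilon\eta\sum_{x\in T}\theta^i(x)$. By Lemma 3(i), its absolute value is at most $\varepsilon\eta\delta$ on $K$. The estimator $0$ shows that $\mathcal R(\pi_{T,i})\le\varepsilon\eta\delta$.

*Global policies* are the $\pi_{T,3}$ for which the part of $T$ in each block lies in some $G^j_\phi$, where $j$ and $\phi$ may vary with the block. Then $|T|\le m^2$. On a $q$-balanced log, the average reward at each $(x,3)$ has variance at most $4\kappa^2$. Summing these averages over $T$ shows that $\mathcal R(\pi_{T,3})\le2\varepsilon m$.

There are $2^{m-1}$ strategies, so $|\Pi|\le m4^m+4^{m^2}\le2\cdot4^{m^2}$.

### B.3 Consequences of a small price

Suppose that $\hat r$ has price at most $\rho<\infty$ on a $q$-balanced log. Put $\bar r(x)=\sum_a\pi_0(a|x)\hat r(x,a)$, and define

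$$\hat\theta^i(x)=\frac{\hat r(x,i)-\bar r(x)}{\kappa\eta},\qquad i=1,2.$$

The definition of $\bar r$ forces $\hat r(x,3)-\bar r(x)=-\kappa(\hat\theta^1(x)+\hat\theta^2(x))$, whatever the form of $\hat r$.

A vector with entries in $\{0,\pm1\}$ is the difference of the indicators of two sets $T^+$ and $T^-$. Subtract the evaluation errors for the two corresponding policies. The contribution of $\bar r$ cancels, and we obtain, for every $\theta\in K$,

$$\mathbb E_\theta\langle z,\hat\theta^i_b-\theta^i_b\rangle^2\le(2\rho\delta)^2\qquad\text{for all }z\in\mathcal B_{3-i},\tag{6}$$

$$\mathbb E_\theta\Big(\sum_b\langle z_b,\hat\theta^1_b+\hat\theta^2_b-\theta^1_b-\theta^2_b\rangle\Big)^2\le(4\rho m)^2\qquad\text{for all }z_b\in\mathcal B_1\cup\mathcal B_2.\tag{7}$$

Averaging (6) over $z\sim\mathcal B_{3-i}$ and using Lemma 3(ii) gives

$$\mathbb E_\theta|\hat\theta^i_b-\theta^i_b|^2\le4\rho^2\delta^2m.\tag{8}$$

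An estimator can ignore extra observations, so we may give it exactly $q$ rewards for each context-action pair. Conditioning on a sufficient statistic preserves (6)–(8). We may therefore assume that $\hat\theta$ is a function of the standardized sums

$$Y^1_b=\eta\theta^1_b+g^1_b,\qquad Y^2_b=\eta\theta^2_b+g^2_b,\qquad Y^3_b=\theta^1_b+\theta^2_b+g^3_b.$$

The $g^a_b$ are independent standard Gaussian vectors in $\mathbb R^{\mathcal C}$, and we have reversed the sign of the third sum. Write $Y_b=(Y^1_b,Y^2_b,Y^3_b)$.

### B.4 A prior

Independently in each block $b$, draw a uniform type $j_b\in\{1,2\}$, a vector $z_b\sim\mathcal B_{j_b}$, and an independent pair $(\tau_b,\xi_b)$ from Lemma 4. Set

$$\theta^{j_b}_b=\delta\tau_bz_b,\qquad\theta^{3-j_b}_b=0.$$

This parameter lies in $K$. Define

$$M_b(i,j)=\mathbb E\big[\xi_b\langle z_b,\hat\theta^i_b\rangle\ \big|\ j_b=j\big].$$

This measures how much of a signal in component $j$ is credited to component $i$.

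If $i\ne j$, then $\theta^i_b=0$ and $z_b\in\mathcal B_{3-i}$. Applying (6) conditionally on the prior draws gives

$$|M_b(i,j)|\le2\rho\delta\qquad(i\ne j).\tag{9}$$

Next apply (7), conditionally on the prior draws, to the vectors $\xi_bz_b$. Since $|z_b|^2=m$, the quantity $\sum_b\xi_b\langle z_b,\theta^1_b+\theta^2_b\rangle$ has mean $\gamma\delta m^2$. Therefore

$$\gamma\delta m^2\le4\rho m+\frac12\sum_b\sum_{i,j}M_b(i,j).\tag{10}$$

### B.5 The estimator responds equally to both types

**Lemma 5.** *For all $b$ and $i$, we have $|M_b(i,1)-M_b(i,2)|\le9\rho\delta$.*

*Proof.* Let $H(y)$ be the expectation of $\hat\theta^i_b$ when $Y_b$ is fixed at $y$ and the other blocks follow their marginal law under the prior. Those blocks are independent of everything in block $b$, so the same function $H$ serves both types.

Let $g=(g^1,g^2,g^3)$ be standard Gaussian. Apply (8) with $\theta^1_b=\theta^2_b=0$ and the other blocks drawn from the prior. Jensen's inequality gives

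$$\|H\|:=\big(\mathbb E|H(g)|^2\big)^{1/2}\le2\rho\delta\sqrt m.$$

For $\zeta\in\mathbb C$ and $z\in\mathcal B_j$, put

$$\ell_{j,z}(\zeta)=\exp\Big(\zeta\delta\langle z,g^3+\eta g^j\rangle-\tfrac12\zeta^2\delta^2(1+\eta^2)m\Big),$$

$$F_j(\zeta)=\mathbb E_{z\sim\mathcal B_j}\,\mathbb E_g\big[\langle z,H(g)\rangle\,\ell_{j,z}(\zeta)\big].$$

For real $\zeta$, the function $\ell_{j,z}(\zeta)$ is the likelihood ratio of the block with $\theta^j_b=\delta\zeta z$ and $\theta^{3-j}_b=0$, against pure noise. Hence

$$M_b(i,j)=\mathbb E[\xi F_j(\tau)].$$

The function $F_j$ is entire, because $H$ is square integrable. A Gaussian integral gives

$$\mathbb E_g\big[\ell_{j,z}(\zeta)\overline{\ell_{j,z'}(\zeta)}\big]=e^{\lambda\langle z,z'\rangle},\qquad\lambda=|\zeta|^2\delta^2(1+\eta^2).$$

On the circle $|\zeta|=2$ we have $\lambda\le t^{-1/2}$. Apply Cauchy–Schwarz to the random vectors $H(g)$ and $\mathbb E_z[z\,\ell_{j,z}(\zeta)]$. Using $\langle z,z'\rangle\le m$ and Lemma 3(iii), we get

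$$|F_j(\zeta)|^2\le\|H\|^2\,\mathbb E\big[\langle z,z'\rangle e^{\lambda\langle z,z'\rangle}\big]\le3m\|H\|^2\le(4\rho\delta m)^2.$$

By Cauchy's estimate, the $l$th Taylor coefficient of $F_j$ at zero has modulus at most $4\rho\delta m\,2^{-l}$. The coefficients with $l>t$ therefore have total modulus at most $4\rho\delta m\,2^{-t}=4\rho\delta$. Lemma 4 removes every other term except the linear one, so

$$|M_b(i,j)-\gamma F_j'(0)|\le4\rho\delta.\tag{11}$$

By Lemma 3(ii),

$$F_j'(0)=\frac{\delta}{m}\,\mathbb E\langle H(g),\,g^3+\eta g^j\rangle.$$

The term in $g^3$ is the same for both types. Since $\mathbb E|g^1-g^2|^2=2m^2$,

$$|F_1'(0)-F_2'(0)|\le\sqrt2\,\delta\eta\|H\|\le2\sqrt2\,\rho\delta^2\le\rho\delta.$$

Combine this with (11) and $\gamma\le1$. ∎

### B.6 Completing the proof

By (9) and Lemma 5, $|M_b(i,i)|\le11\rho\delta$. Substituting in (10) and using $\delta\le1/4$ gives

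$$\gamma\delta m^2\le4\rho m+13\rho\delta m\le8\rho m.$$

Since $\gamma\ge1/t$, we conclude that $\rho\ge m/(32\,t^{5/4})$. This proves the first claim.

Now let the log be i.i.d. The bound on $\mathcal R$ for local policies uses no data and still holds. For a global policy, consider the estimator $\frac3n\sum_i\mathbf 1\{x_i\in T,a_i=3\}\,r_i$. It is unbiased, and its variance is at most

$$\frac{3|T|}{nm^3}\Big(\sigma^2+\frac{\kappa^2}{4}\Big)\le4\varepsilon^2m^2.$$

So the bound for global policies also holds.

Each context-action count is binomial with mean $q/2$. By Chernoff's bounds, the log is $q$-balanced with probability at least $1-6m^3e^{-q/16}\ge1/2$. Conditioning on this event at most doubles every mean squared error.

The conditional law of the logged pairs does not depend on $\theta$. A randomized estimator that is given $q$ rewards per pair can therefore simulate a log from it. This estimator satisfies (6) and (7) with $\sqrt2\rho$ in place of $\rho$. The argument above gives $\rho\ge m/(32\sqrt2\,t^{5/4})\ge m/(50\,t^{5/4})$. ∎

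## Appendix C: Proof of Theorem 3 and Proposition 2

**Proof of Theorem 3.** The upper bound is the better of Theorem 1 and Proposition 1.

For the lower bound, note that $\rho^*\ge1$, which settles the case $\Lambda<4$. If $\Lambda\ge4$, let $m=2^t$ be the largest power of two with $m\le\Lambda/2$. Apply Theorem 2 with $q=1$. The problem has $3m^3\le n$ samples and $2m^3\le d$ features. The number of policies is at most $2\cdot4^{m^2}\le2(2N)^{0.35}\le N$, because $2N\ge e^{16}$. Since $m>\Lambda/4$, the bound follows. ∎

**Proof of Proposition 2.** For constrained least squares, $A\hat\theta$ is the Euclidean projection of $Y$ onto $Z$. Hence $|A(\hat\theta-\theta)|\le|g|$ and $\|\hat\theta-\theta\|_K\le2$. Lemma 2 gives price at most $3\sqrt{k+4}$.

(a) Take $d$ equally likely contexts and two actions with mean rewards $\theta_x$ and $-\theta_x$. Let $K=[-1,1]^d$ and $\sigma=1$, and log the first action once in each context. A deterministic policy is a sign vector $v$. Its value is $\langle v,\theta\rangle/d$, so $\mathcal R\le d^{-1/2}$.

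Draw $\theta$ uniformly from $\{\pm1\}^d$ and evaluate the policy $v=\theta$, whose value is $1$. If $\hat\theta\in K$, then $\mathbb E[\theta_x\hat\theta_x]$ is at most the total variation distance between $N(1,1)$ and $N(-1,1)$, which is below $0.7$. For some $\theta$ the bias therefore exceeds $0.3$ in absolute value. The price is at least $0.3\sqrt d$.

(b) Use the construction of Appendix B.2 with a single block, $\sigma=\kappa=\eta=1$ and $\delta=\sqrt m$, so that $d=2m^2$. Log only action 3, once in each context. After a sign change the data are $Y=\theta^1+\theta^2+g$. The argument of Appendix B.3 gives (6), and gives (7) with right side $(2\rho\sqrt m)^2$.

An affine method has $\hat\theta^i=B_iY+b_i$. For $z\in\mathcal B_j$, compare its biases at the two parameters with $\theta^j=\pm\delta z$ and $\theta^{3-j}=0$. This yields

$$|z^\top B_{3-j}z|\le2\rho,\qquad|z^\top(B_1+B_2)z-m|\le2\rho.$$

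Average over $z\sim\mathcal B_j$ and use Lemma 3(ii). The first inequality gives $|\operatorname{tr}B_i|/m\le2\rho$ for $i=1,2$. The second then gives $m\le6\rho$. Hence $\rho\ge m/6\ge\sqrt d/9$. ∎
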